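# The Architecture-Free Limits of Oversampling and Adaptivity for Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Point samples of a bounded-speed input need not determine the output of a neural controlled differential equation (Neural CDE). The known general lower bounds on this ambiguity are asymptotic and have model-dependent constants. They leave room for a model with a Nyquist rate, meaning a sampling budget at which its ambiguity collapses. We determine how large such a collapse can be over all Lipschitz vector fields, continuous readouts and dimensions. We compare $n$ uniform observation intervals under a speed bound $L$ with $N\ge n$ adaptively chosen intervals under a speed bound $KL$, where $K>1$ is fixed. The largest possible ratio of the two information radii is $\Theta(N/n+\log\log n)$. For policies that sample in chronological order, it is $\Theta(N/n)$. The speed margin is necessary: when $K=1$, one additional sample can reduce the radius by an arbitrarily large factor.

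## 1 Introduction

A Neural CDE computes its prediction from a continuous input path (Kidger et al., 2020). When the path is known only at finitely many times, a range of predictions is compatible with the data. Gusev, Romanenkova and Zaytsev (2026) measure this range by a minimax radius of information. For a fixed smooth, nondegenerate CDE with a planar bounded-speed input, they prove that the radius has order $N^{-1}$ as the number $N$ of observation intervals tends to infinity.

That theorem fixes the model before the budget. In learning, the budget comes first, and the vector fields are then chosen from a very expressive class. The constant in the $N^{-1}$ law, and the budget at which the law takes effect, both depend on this choice. A model might therefore be highly ambiguous with 100 samples and essentially unambiguous with 200, much as a band-limited signal becomes identifiable at its Nyquist rate.

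We ask whether this can happen. *Over all CDEs, by what factor can additional or better-placed samples reduce the ambiguity?*

We answer this question up to constants. The answer comes from two symmetries shared by all CDEs: the output ignores pauses, and it ignores excursions that are immediately retraced. A driver with some spare speed can use both to move its geometry away from the observation times.

We obtain the following results.

- **A universal comparison of budgets.** Given any fixed margin in the speed bound, passing from $n$ uniform intervals to $N\ge n$ adaptive intervals reduces the radius by a factor $O(N/n+\log\log n)$. The constant depends only on the margin. As a consequence, the $N^{-1}$ lower bound holds for every path-dependent CDE, in any dimension and without differentiability or a bracket condition.

- **The exact gain from adaptivity.** Both terms are attained by smooth planar CDEs. The term $\log\log n$ disappears for policies that cannot query the past. At equal budgets, online sampling therefore gains at most a constant factor, while retrospective sampling can gain $\Theta(\log\log n)$.

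- **Collapse at the exact speed limit.** Without a margin, no comparison is possible. For each $n$, there are smooth planar CDEs whose minimax radius drops by an arbitrary factor between budgets $n$ and $n+1$.

## 2 Related Work

**Neural CDEs and sampling.** The closest work is Gusev et al. (2026), whose observation model we adopt. Their general bounded-speed lower bound is a limit inferior. It assumes a planar driver, $C_b^4$ vector fields, and nonzero bracket sensitivity along a straight path. For the signed-area CDE, they compute the radius at every budget and show that adaptivity does not help. Bleistein and Guilloux (2024) bound sampling error for Lipschitz-constrained Neural CDEs. Ferrucci, Perrée and Lyons (2026) study log-signature encodings that serve all linear CDEs of bounded norm. Our bounds involve no norm of the model.

**Path invariance and loop decompositions.** Invariance under reparametrization and retracing underlies the theory of path signatures (Chen, 1958; Hambly and Lyons, 2010). Writing a loop as a product of small loops attached to a tree is the classical device of van Kampen (1933). Deforming a curve by repeatedly changing it between temporary nodes recalls the shortening process of Birkhoff (1917). Here an opponent chooses the nodes. We control its interference with an exponential potential, as in multiplicative-weights arguments (Littlestone and Warmuth, 1994).

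**The power of adaptivity.** For linear problems on convex symmetric classes, deterministic adaptivity gains at most a factor of two; see Traub, Wasilkowski and Woźniakowski (1988) and Krieg, Novak and Ullrich (2024). The class of bounded-speed paths is convex and symmetric, but CDE outputs are nonlinear, so that theorem does not apply. Our results give its counterpart for CDEs.

**Dominated digraphs.** Our lower bound uses digraphs of large girth in which every small set has a common in-neighbor. Their existence is due to Anbalagan et al. (2015), who used a theorem of Haight (1973). We include a short direct construction because we need a bound on the number of vertices.

## 3 Problem Formulation

**Controlled dynamics.** Let $V_1,\dots,V_d:\mathbb R^m\to\mathbb R^m$ be Lipschitz, let $g:\mathbb R^m\to\mathbb R$ be continuous, and fix $z_0\in\mathbb R^m$. A Lipschitz driver $X:[0,T]\to\mathbb R^d$ determines

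$$
\mathrm dZ_t=\sum_{j=1}^dV_j(Z_t)\,\mathrm dX^j_t,\qquad Z_0=z_0,\qquad F(X)=g(Z_T). \tag{1}
$$

We call any such $F$ a *CDE output*. The dimensions $d$ and $m$ are arbitrary, and ReLU and tanh networks of any size are included. We call $F$ *planar* if $d=2$, and *smooth* if the fields and the readout belong to $C_b^\infty$. Let $\mathcal X_L$ be the set of $L$-Lipschitz drivers with $X_0=0$.

**Observation policies.** A policy $\pi\in\Pi_N$ is given $X_0$ and $X_T$ and makes at most $N-1$ further point queries. Each query time, and the decision to stop, is a deterministic function of the earlier observations. We write $\mathcal O_\pi(X)$ for the resulting transcript. A policy is *chronological* if its further query times always increase. This class contains all fixed designs and all deterministic online sensors.

**Information radii.** The worst-case radius of a policy is

$$
\operatorname{rad}_\pi(F;L)=\tfrac12\sup\bigl\{|F(X)-F(Y)|:\ X,Y\in\mathcal X_L,\ \mathcal O_\pi(X)=\mathcal O_\pi(Y)\bigr\}.
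$$

We use three radii:

- $\mathfrak R_N(F;L)$ is the infimum over $\Pi_N$, which is the minimax radius of Gusev et al. (2026);
- $\mathfrak C_N(F;L)$ is the infimum over chronological policies in $\Pi_N$;
- $\mathfrak U_N(F;L)$ is the radius of the uniform grid with $N$ intervals.

They satisfy $\mathfrak R_N\le\mathfrak C_N\le\mathfrak U_N$ and are nondecreasing in $L$. They coincide at $N=1$, where they measure the total path dependence of the model. In particular, $\mathfrak R_1(F;L)=0$ exactly when $F$ is a function of $X_T$ on $\mathcal X_L$.

## 4 A Universal Comparison of Observation Budgets

### 4.1 The comparison inequality

**Theorem 4.1 (Architecture-free comparison).** *There is an absolute constant $C$ such that, for every CDE output $F$, all $T,L>0$, all $0<\eta\le1$ and all integers $n,N\ge1$,*

$$
\mathfrak U_n(F;L)\le C\left(\frac{N}{\eta^2n}+\frac1\eta+\log\log(n+2)\right)\mathfrak R_N\bigl(F;(1+\eta)L\bigr), \tag{2}
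$$

$$
\mathfrak U_n(F;L)\le C\left(\frac{N}{\eta^2n}+\frac1\eta\right)\mathfrak C_N\bigl(F;(1+\eta)L\bigr). \tag{3}
$$

The proof, in Appendix B, connects any two drivers that agree on the uniform grid by a short chain of moves. In one move, the driver uses its spare speed to pause at chosen points, and small loops are inserted into unobserved parts of the pauses. The pauses do not change the output, and the loops do not change the transcript. Each move therefore changes $F$ by at most twice the radius of the policy.

For fixed $\eta$, sweeping the region between the two drivers takes $O(1+N/n)$ moves. A chronological policy cannot obstruct this sweep. A general policy can block some loops in each move. We subdivide the blocked loops, and their size then decreases doubly exponentially with the number of further moves.

### 4.2 Consequences for ambiguity profiles

**Corollary 4.2 (No Nyquist rate).** *There is an absolute constant $c>0$ such that every CDE output satisfies*

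$$
\mathfrak R_N(F;2L)\ge\frac cN\,\mathfrak R_1(F;L)\qquad\text{for all }N\ge1 .
$$

*Moreover, either $F$ is a function of $X_T$ on $\mathcal X_L$, or $\inf_N N\,\mathfrak R_N(F;L)>0$.*

The first statement constrains every training procedure. If a model has radius $\varepsilon$ with $N$ intervals at speed $2L$, then on $\mathcal X_L$ it is within $N\varepsilon/c$ of a function of the endpoint alone. The second statement replaces the dimension, smoothness and nondegeneracy assumptions behind the known $N^{-1}$ lower rate by a necessary and sufficient condition.

Inequality (3) resembles the bound $\omega(\lambda t)\le(1+\lambda)\omega(t)$ for a modulus of continuity. Conversely, every profile of that shape occurs.

**Proposition 4.3 (Attainable profiles).** *Let $(r_N)$ be a positive nonincreasing sequence tending to zero, with $Nr_N$ nondecreasing. For all $T,L>0$, there is a planar CDE output such that*

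$$
r_N\le\mathfrak R_N(F;L)=\mathfrak U_N(F;L)\le2r_N\qquad\text{for all }N\ge1.
$$

Both statements are proved in Appendix B.3.

## 5 Sharpness of the Comparison

### 5.1 The exact gain from adaptivity

The iterated logarithm in (2) cannot be removed, however large the speed margin is.

**Theorem 5.1 (An unbounded adaptivity gap).** *Let $T,L>0$ and $K\ge1$. For every $n\ge n_0(K)$, there is a smooth planar CDE output $F$ with*

$$
\mathfrak R_n(F;KL)\le1,\qquad \mathfrak U_n(F;L)\ge\tfrac14\log\log n .
$$

The hidden state of this CDE records smoothed winding numbers around many points. The policy first samples a pilot grid, and then revisits selected intervals to determine some of these numbers exactly. Its selection rule ensures that any $r\approx\frac13\log\log n$ transcripts determine the winding number around a common point. The readout counts how many moves are needed to change all the winding numbers. Appendix C contains the construction.

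Let $G_K(n,N)$ be the smallest constant $G$ such that $\mathfrak U_n(F;L)\le G\,\mathfrak R_N(F;KL)$ for all CDE outputs. Define $G^{\mathrm{chr}}_K(n,N)$ in the same way with $\mathfrak C_N$ in place of $\mathfrak R_N$. By scaling, neither depends on $T$ or $L$.

**Corollary 5.2 (Largest possible gain).** *For every $K>1$ and all $N\ge n\ge1$,*

$$
G_K(n,N)=\Theta\!\left(\frac Nn+\log\log(n+2)\right),\qquad G_K^{\mathrm{chr}}(n,N)=\Theta\!\left(\frac Nn\right),
$$

*with constants depending only on $K$.*

### 5.2 The role of the speed margin

**Theorem 5.3 (Collapse without a margin).** *For all $T,L,\varepsilon>0$ and every $n\ge1$, there is a smooth planar CDE output $F$ with values in $[0,1]$ such that*

$$
\mathfrak R_n(F;L)=\tfrac12,\qquad \mathfrak U_{n+1}(F;L)\le\varepsilon .
$$

This model, built in Appendix D, recognizes a polygon that can be traversed only at full speed. By Theorem 4.1, the size of the collapse is bounded in terms of $\eta$ and $n$ as soon as the speed bound is relaxed by a factor $1+\eta$.

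## 6 Discussion and Limitations

For the models in (1), sensitivity to the path and robustness to sparse sampling cannot be tuned independently. Increasing the width, depth or Lipschitz constant does not weaken this constraint.

The absence of a known clock in (1) is essential. With a drift term or an exact time channel, a CDE can approximate $X^1_{T/2}$, and two observation intervals then remove nearly all ambiguity. Our argument also uses instantaneous pauses, so it does not cover bounded acceleration. All policies here are deterministic, and all radii are worst-case quantities.

We have not optimized the constants. The model in Theorem 5.1 depends on $n$, and the threshold $n_0(K)$ is very large, so that theorem has structural rather than practical content. We do not know the optimal dependence on $\eta$, or whether the iterated logarithm is needed when $\mathfrak U_n$ is replaced by $\mathfrak R_n$ in (2).

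## 7 Conclusion

Invariance under pauses and retracing limits how quickly the ambiguity of any CDE can decrease. Under a fixed speed margin, the largest gain from oversampling is proportional to the oversampling ratio. Online adaptivity adds at most a constant factor, and retrospective adaptivity adds a term of exact order $\log\log n$. An arbitrarily sharp collapse at a given budget is possible only when the speed bound has no margin.

## Appendix A. Preliminaries on Curves and Hidden Loops

### A.1 Conventions and invariance

Replacing $X_t$ by $X_{Tt}/(LT)$ and $V_j$ by $LTV_j$, we assume $T=L=1$ in all proofs. We write $[k]=\{1,\dots,k\}$.

A *curve* is a Lipschitz map from a compact interval to $\mathbb R^d$. We denote its length by $|\gamma|$, its reversal by $\gamma^{-1}$, and concatenation by juxtaposition. We write $\gamma\simeq\gamma'$ if the curves have the same initial and final points and induce the same flow map of (1). This relation is compatible with concatenation, and it implies $F(\gamma)=F(\gamma')$.

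If $Z$ solves (1) along $\gamma$ and $\varphi$ is a monotone Lipschitz time change, then $Z\circ\varphi$ solves it along $\gamma\circ\varphi$. By uniqueness, every curve is equivalent to its constant-speed parametrization, pauses may be added freely, and $\gamma\gamma^{-1}$ is equivalent to a constant curve.

If $X'$ agrees with $X$ at time $1$ and at all times that $\pi$ queries on $X$, then $\mathcal O_\pi(X')=\mathcal O_\pi(X)$. This follows by induction on the queries.

A curve $\gamma$ *carries* loops $c_1,\dots,c_k$ if marks $u_1\le\dots\le u_k$ are specified and each $c_j$ is a closed curve based at $\gamma(u_j)$. *Inserting* some of these loops means traversing them at their marks, in the given order. The resulting curve carries the remaining loops.

### A.2 Hiding loops from a policy

**Lemma A.1 (One move).** *Let $\pi\in\Pi_N$ and $R=\operatorname{rad}_\pi(F;K)$. Let $\gamma$ start at $0$ and carry $k$ loops, each of length at most $\rho$, where $\rho>0$.*

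*(a) Let $\mu_1,\dots,\mu_k$ be positive integers with $|\gamma|+\rho\sum_j\mu_j\le K$. There is a set $B\subseteq[k]$ with $\sum_{j\in B}\mu_j\le N-1$ such that inserting all loops outside $B$ changes $F$ by at most $2R$.*

*(b) If $\pi$ is chronological and $|\gamma|+\rho(k+N-1)\le K$, then inserting all the loops changes $F$ by at most $2R$.*

*Proof.* (a) Let $X$ traverse $\gamma$ at speed $K$, pausing at the $j$th mark for $\mu_j$ consecutive slots of duration $\rho/K$. After finishing, it rests until time $1$. Then $X\in\mathcal X_K$ and $X\simeq\gamma$.

Run $\pi$ on $X$. Call a slot *occupied* if its interior contains a query, and *free* otherwise. Let $B$ be the set of marks whose slots are all occupied. There are at most $N-1$ occupied slots, so $\sum_{j\in B}\mu_j\le N-1$.

For each $j\notin B$, traverse $c_j$ during one free slot of the $j$th pause. The resulting driver belongs to $\mathcal X_K$ and has the same transcript as $X$. Its output therefore differs from $F(\gamma)$ by at most $2R$.

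(b) If two drivers agree on $[0,t]$ and at time $1$, a chronological policy makes the same queries in $[0,t]$ on both. Indeed, the two runs agree until the first query beyond $t$, and neither returns to $[0,t]$ afterwards.

Start with all $\mu_j=1$ and treat the marks in order. While the last slot at the current mark is occupied, add one slot to that pause and rerun the policy. This does not change the status of any slot before the added one. Each added slot thus follows its own occupied slot, so at most $N-1$ slots are ever added. By hypothesis, every driver in this procedure fits into $[0,1]$. At the end, each pause has a free slot, and the argument in (a) applies with $B=\varnothing$. ∎

### A.3 Decomposing a homotopy into loops

Let $H:[0,1]^2\to\mathbb R^d$ be Lipschitz and constant on each of the two vertical sides. Divide the square into a regular grid with $M$ columns and $M'$ rows. We identify grid edges with their images under $H$.

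For a height vector $h\in\{0,\dots,M'\}^M$, let $\gamma_h$ cross column $j$ along the horizontal edge at height $h_j$. Between columns, it follows the vertical grid line from height $h_j$ to height $h_{j+1}$.

**Lemma A.2 (Raising columns).** *Let $h'=h+e$ be another height vector, with $e_j\ge0$. There is a curve $\tilde\gamma\simeq\gamma_h$ carrying the boundary loops of the $\sum_je_j$ cells between $h$ and $h'$, such that inserting all of them gives a curve equivalent to $\gamma_{h'}$. It is obtained from $\gamma_h$ by adding, in each column with $e_j\ge2$, an excursion up and down $e_j-1$ vertical edges.*

*Proof.* Fix a column with $e=e_j\ge1$ and count heights from $h_j$. Let $x_i$ be its horizontal edges, and let $a_i,b_i$ be its left and right upward edges. The cell boundaries are $c_i=a_ix_{i+1}b_i^{-1}x_i^{-1}$, so $a_i^{-1}c_ix_i\simeq x_{i+1}b_i^{-1}$. Applying this relation repeatedly gives

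$$
a_0\cdots a_{e-2}\;c_{e-1}\,a_{e-2}^{-1}\,c_{e-2}\cdots a_0^{-1}\,c_0\;x_0\ \simeq\ a_0\cdots a_{e-1}\;x_e\;b_{e-1}^{-1}\cdots b_0^{-1}.
$$

Without the loops $c_i$, the left side is the stated excursion followed by $x_0$. The right side crosses the column at height $h'_j$. After this replacement in all columns, the vertical portions between neighboring columns cancel to those of $\gamma_{h'}$. ∎

**Lemma A.3 (Subdividing a loop).** *Let $c$ be a loop of length at most $\rho$ based at $x$, and let $q\ge1$ be an integer. There is a loop $\tilde c$ of length at most $q\rho$, equivalent to the constant curve at $x$, that carries $q^2$ loops of length at most $3\rho/q$. Inserting all of them gives a curve equivalent to $c$.*

*Proof.* Parametrize $c$ at constant speed on $[0,1]$ and set $H(t,s)=(1-s)x+s\,c(t)$. Use a $q\times q$ grid. Horizontal edges have length at most $\rho/q$. Since $\|c(t)-x\|\le\rho/2$, vertical edges have length at most $\rho/(2q)$. Apply Lemma A.2 with $h\equiv0$ and $h'\equiv q$. The bottom curve is constant, and each of the $q$ excursions has length at most $\rho$. ∎

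## Appendix B. Proof of the Comparison Theorem

Fix $\pi\in\Pi_N$ and put $R=\operatorname{rad}_\pi(F;1+\eta)$. Let $X,Y\in\mathcal X_1$ agree at all multiples of $1/n$, so that $\|X_t-Y_t\|\le1/n$ for all $t$. A *move* is an application of Lemma A.1 with $K=1+\eta$. If every such $X$ can be transformed into $Y$, up to equivalence, in $Q$ moves, then $\mathfrak U_n(F;1)\le QR$. It suffices to bound $Q$ and then take the infimum over $\pi$.

### B.1 Sweeping between the drivers

Use the grid of Appendix A.3 with

$$
H(t,s)=(1-s)X_t+sY_t,\qquad M=\lceil2^{18}N/\eta\rceil,\qquad M'=\lceil M/n\rceil .
$$

Every edge has length at most $1/M$, so every cell boundary has length at most $4/M$. The lowest height vector gives $X$ and the highest gives $Y$. In general,

$$
|\gamma_h|\le1+\frac1M\sum_j|h_{j+1}-h_j|. \tag{4}
$$

Order the cells row by row from the bottom, and from left to right within each row. Release them in consecutive batches of $N$ cells, the last batch possibly being smaller. The number of batches is

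$$
Q_0=\left\lceil\frac{MM'}N\right\rceil\le1+2^{38}\frac N{\eta^2n}+\frac{2^{19}}\eta .
$$

Let $\tau_j$ be the number of released cells in column $j$. Then $\sum_j|\tau_{j+1}-\tau_j|\le1$. Since $N\le M$, a batch contains at most one cell from each column.

**Chronological policies.** By Lemma A.2, the curve $\gamma_\tau$ carries the loops of the next batch. Moreover,

$$
|\gamma_\tau|+\frac4M(2N-1)\le1+\frac{8N}M\le1+\eta .
$$

Lemma A.1(b) therefore inserts the whole batch in one move. Thus $Q_0$ moves suffice, which proves (3).

**General policies.** We maintain a current height vector $h\le\tau$, with lags and potential

$$
e_j=\tau_j-h_j,\qquad \Psi=\sum_j(2^{e_j}-1).
$$

We show that two moves per batch maintain $\Psi\le2N$ between batches. Initially $\Psi=0$. Releasing a batch increases at most $N$ lags by one, so the potential becomes at most $2\cdot2N+N=5N$.

Suppose that $\Psi\le5N$. In each column with $e_j\ge1$, let $\gamma_h$ carry the boundary of the cell just above it, and assign this loop $\mu_j=2^{e_j}-1$ slots. By (4) and $\sum_je_j\le\Psi$,

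$$
|\gamma_h|+\frac4M\sum_j\mu_j\le1+\frac{1+2\Psi+4\Psi}M\le1+\frac{31N}M\le1+\eta .
$$

Lemmas A.1(a) and A.2 give a move that reduces $e_j$ by one in all these columns outside a set $B$ with $\sum_{j\in B}\mu_j<N$. Each reduced term of $\Psi$ is at least halved. The new potential is therefore at most $(\Psi+N)/2$. Two moves take the bound from $5N$ to $3N$ and then to $2N$.

After $2Q_0$ moves, all cells have been released and $\sum_je_j\le2N$. Apply Lemma A.2 to the remaining cells. We obtain a curve $\gamma^{(0)}\simeq\gamma_h$ with

$$
|\gamma^{(0)}|\le1+\frac{1+4N+4N}M\le1+\frac\eta4 .
$$

It carries at most $2N$ loops of length at most $4/M\le2^{-16}\eta/N$. Inserting all of them gives a curve equivalent to $Y$.

### B.2 Inserting the remaining loops

Set $\varepsilon_i=2^{-16(3/2)^i}$ and $\rho_i=\varepsilon_i\eta/N$. Then $\rho_{i+1}=\rho_i\sqrt{\varepsilon_i}$ and $\sum_{i\ge0}\sqrt{\varepsilon_i}\le2^{-7}$.

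We claim that $i$ further moves produce a curve $\gamma^{(i)}$ with two properties. First, it carries at most $2N$ loops of length at most $\rho_i$ whose insertion gives a curve equivalent to $Y$. Second,

$$
|\gamma^{(i)}|\le1+\frac\eta4+32\eta\sum_{l<i}\sqrt{\varepsilon_l}\le1+\frac\eta2 . \tag{5}
$$

The claim holds for $i=0$. Given $\gamma^{(i)}$, let $q=\lceil3/\sqrt{\varepsilon_i}\rceil\le4/\sqrt{\varepsilon_i}$. In place of each carried loop $c$, insert the loop $\tilde c$ from Lemma A.3. The resulting curve is equivalent to $\gamma^{(i)}$. It carries at most $2Nq^2$ loops of length at most $3\rho_i/q\le\rho_{i+1}$, and inserting them all still gives $Y$ up to equivalence.

Apply Lemma A.1(a) with $\rho=3\rho_i/q$ and all $\mu_j=1$. Its hypothesis holds because

$$
|\gamma^{(i)}|+2Nq\rho_i+2Nq^2\,\frac{3\rho_i}q=|\gamma^{(i)}|+8Nq\rho_i\le|\gamma^{(i)}|+32\eta\sqrt{\varepsilon_i}\le1+\frac\eta2 .
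$$

The same expression bounds the length of the curve $\gamma^{(i+1)}$ produced by the move. At most $N-1$ loops remain, which proves the claim.

Stop at the first $i$ with $\varepsilon_i\le1/(4N)$, and give each remaining loop $\mu_j=N$ slots. Since $2N^2\rho_i\le\eta/2$, inequality (5) permits one more move. The bound $\sum_{j\in B}\mu_j\le N-1$ now forces $B=\varnothing$, so this move reaches $Y$.

The total number of moves is $2Q_0+O(1+\log\log(N+2))$. Finally, $\log(N+2)\le(1+N/n)\log(n+2)$, and hence

$$
\log\log(N+2)\le\log\log(n+2)+N/n .
$$

This proves (2). ∎

### B.3 Consequences

*Proof of Corollary 4.2.* The first statement is (2) with $n=\eta=1$. For the second, suppose $X,Y\in\mathcal X_L$ have the same endpoint and different outputs. By continuous dependence in (1), the same holds for $X/(1+\eta)$ and $Y/(1+\eta)$ for some $\eta\in(0,1]$. Thus $\mathfrak U_1(F;L/(1+\eta))>0$. Apply (2) with $n=1$ and speed bound $L/(1+\eta)$. ∎

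*Proof of Proposition 4.3.* The signed area $A(X)=\frac12\int(X^1\mathrm dX^2-X^2\mathrm dX^1)$ is a CDE output with affine vector fields. Put $a_N=L^2T^2/(2\pi N)$. We use two facts from Gusev et al. (2026, Proposition 5.3 and Appendix D). First,

$$
\mathfrak R_N(A;L)=\mathfrak U_N(A;L)=a_N . \tag{6}
$$

Second, for every $\pi\in\Pi_N$, there are $X^\pm\in\mathcal X_L$ with equal transcripts and $\pm A(X^\pm)\ge a_N$.

Following the standard concave-majorant construction, define $\phi(x)=\inf_jr_j(1+jx/a_1)$ for $x\ge0$. This function is continuous, concave and nondecreasing, with $\phi(0)=0$. Extend it to an odd function and let $F=\phi\circ A$.

Concavity and oddness give $\phi(x+a)-\phi(x-a)\le2\phi(a)$ for all $x\in\mathbb R$ and $a\ge0$. Hence $\mathfrak U_N(F;L)\le\phi(a_N)$. The drivers $X^\pm$ give $\mathfrak R_N(F;L)\ge\phi(a_N)$.

It remains to estimate $\phi(a_N)=\inf_jr_j(1+j/N)$. Taking $j=N$ gives the upper bound $2r_N$. The lower bound $r_N$ follows from $r_j\ge r_N$ for $j\le N$ and $jr_j\ge Nr_N$ for $j\ge N$. ∎

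## Appendix C. Proof of the Adaptivity Gap

### C.1 A digraph without short cycles

**Lemma C.1.** *For integers $b,r\ge2$, there is a digraph on at most $2^{(r+1)b^{r+1}}$ vertices with no closed directed walk of length $1,\dots,r$, in which every set of at most $b$ vertices has a common in-neighbor.*

*Proof.* The vertices are the sequences $A=(A_0,\dots,A_r)$ of subsets of $[b^{r+1}]$ with $|A_0|=1$, $|A_j|\le b^j$, and $A_0\cap A_j=\varnothing$ for $j\ge1$. Draw an arc $A\to A'$ if $A'_j\subseteq A_{j+1}$ for all $0\le j<r$. A closed walk of length $j\le r$ through $A$ would give $A_0\subseteq A_j$, which is impossible.

Given at most $b$ vertices $A'$, let $A_{j+1}$ be the union of their sets $A'_j$, for $0\le j<r$. Since $\sum_{j=1}^rb^j<b^{r+1}$, there is a singleton $A_0$ disjoint from these unions. The resulting vertex has an arc to each given vertex. ∎

### C.2 Cheap selections that always intersect

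Let $\mathcal W$ be the set of vectors $w\in[0,\infty)^n$ with $\sum_iw_i\le n$.

**Lemma C.2 (Selection rule).** *Let $r\ge2$, $0<\delta\le1$ and $n\ge(32r^3/\delta)^{8^r}$. There are sets $S(w)\subseteq[n]$, indexed by $w\in\mathcal W$, such that*

$$
\sum_{i\in S(w)}w_i^2\le\delta n
\qquad\text{and}\qquad
S(w^1)\cap\dots\cap S(w^r)\ne\varnothing
$$

*for all $w,w^1,\dots,w^r\in\mathcal W$.*

*Proof.* Let $\mathbb P$ and $\mathbb E$ refer to the uniform distribution on $[n]$. For $s\in[r]$, define

$$
\theta=\frac\delta{32r^3},\qquad\alpha_s=\theta^{3^{s-1}},\qquad\Gamma_s=\alpha_1\cdots\alpha_s,\qquad q_s=\frac{4r}{\Gamma_{s-1}},
$$

where $\Gamma_0=1$. Then $\alpha_s=\theta\,\Gamma_{s-1}^2$, so $q_s^2\alpha_s=16r^2\theta$. Also set

$$
\xi=\frac{\Gamma_r}{4r},\qquad k=\lceil4/\xi^2\rceil,\qquad b=r^2k .
$$

We have $b\le65r^4\theta^{-(3^r-1)}\le\theta^{-(3^r+1)}$. Since $(3^r+1)(r+3)\le8^r$, the hypothesis gives $n\ge b^{r+3}$. Let $\mathcal A$ be the vertex set of the digraph in Lemma C.1.

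**Step 1: almost independent sets.** There are sets $R^a_s\subseteq[n]$, for $(a,s)\in\mathcal A\times[r]$, such that every nonempty collection $I$ of at most $2r$ distinct pairs satisfies

$$
\Bigl|\mathbb P\Bigl(\bigcap_{(a,s)\in I}R^a_s\Bigr)-\prod_{(a,s)\in I}\alpha_s\Bigr|\le\frac1k . \tag{7}
$$

To see this, put each point in each $R^a_s$ independently with probability $\alpha_s$. By Hoeffding's inequality, (7) fails for some $I$ with probability at most $2(r|\mathcal A|)^{2r}e^{-2n/k^2}$. This is less than one, because $\log(r|\mathcal A|)\le2rb^{r+1}$ and $n/k^2\ge4r^2b^{r+1}$. Fix such sets.

**Step 2: each weight vector has a short exceptional list.** Fix $w\in\mathcal W$ and let $D_s(w)=\{i:w_i>q_s\}$. Markov's inequality gives $\mathbb P(D_s(w))\le1/q_s$. For a tuple $\mathbf a=(a_s,\dots,a_r)$ of vertices, let

$$
E_{\mathbf a}=\bigcap_{t=s}^rR^{a_t}_t .
$$

Call the tuple *bad for $(w,s)$* if $\mathbb P(D_s(w)\cap E_{\mathbf a})>2\xi$.

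Suppose that $k$ bad tuples had pairwise disjoint sets of entries. Put $p=\alpha_s\cdots\alpha_r$, so that $p/q_s=\xi$. Let $f$ be the average of $\mathbf 1_{E_{\mathbf a}}-p$ over these $k$ tuples. By (7), the product of two different summands has mean at most $3/k$. Each square has mean at most one, so $\mathbb Ef^2\le4/k\le\xi^2$. On the other hand,

$$
\mathbb E\bigl[f\,\mathbf 1_{D_s(w)}\bigr]>2\xi-p/q_s=\xi,
$$

which contradicts the Cauchy–Schwarz inequality.

For each $s$, take a maximal family of bad tuples with pairwise disjoint sets of entries. Let $\Lambda(w)\subseteq\mathcal A$ collect the entries of all these families. Then $|\Lambda(w)|\le r^2k=b$. By maximality, every bad tuple has an entry in $\Lambda(w)$.

**Step 3: the rule and its cost.** Choose a vertex $a(w)$ with an arc to every member of $\Lambda(w)$, and define

$$
S(w)=\bigcup_{s=1}^r\bigl(R_s^{a(w)}\setminus D_s(w)\bigr).
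$$

Since $1/k\le\alpha_s$, (7) gives $\mathbb P(R^a_s)\le2\alpha_s$. Therefore

$$
\frac1n\sum_{i\in S(w)}w_i^2\le\sum_{s=1}^r2\alpha_sq_s^2=32r^3\theta=\delta .
$$

**Step 4: intersection.** Given $w^1,\dots,w^r$, draw an arrow $s\to t$ whenever $a(w^t)\in\Lambda(w^s)$. Each arrow gives an arc $a(w^s)\to a(w^t)$. By Lemma C.1, the arrows form no directed cycle, including cycles of length one. We can therefore relabel the vectors so that

$$
a_t:=a(w^t)\notin\Lambda(w^s)\qquad\text{whenever }t\ge s .
$$

Consequently, $(a_s,\dots,a_r)$ is not bad for $(w^s,s)$.

Let $E=\bigcap_{t=1}^rR^{a_t}_t$. Then $\mathbb P(E\cap D_s(w^s))\le2\xi$ for each $s$, while

$$
\mathbb P(E)\ge\Gamma_r-1/k>\Gamma_r/2=2r\xi .
$$

Some point of $E$ thus lies in none of the sets $D_s(w^s)$. This point belongs to every $S(w^s)$. ∎

### C.3 The dynamics and the policy

Set

$$
r=\lfloor\tfrac13\log\log n\rfloor,\qquad\kappa=\lceil3000K^2r\rceil,\qquad\delta=\frac1{512K^2\kappa}.
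$$

Since $8^r\le(\log n)^{0.7}$, Lemma C.2 applies for all $n\ge n_0(K)$.

**Hidden state.** Let $\sigma=1/(5n)$ and $Q_i=[(i-1)\sigma,i\sigma]\times[0,\sigma]$ for $i\in[n]$. Divide each $Q_i$ into equal closed squares of diameter at most $1/(\kappa n^2)$, called *pixels*. For each pixel $p$, choose a smooth function $\phi_p$ with integral one, supported in the interior of $p$. Define

$$
\Phi_p(x)=\int_{-\infty}^{x_1}\phi_p(u,x_2)\,\mathrm du,\qquad W_p(X)=\int_0^1\Phi_p(X_t)\,\mathrm dX^2_t .
$$

The vector $W(X)=(W_p(X))_p$ is the terminal value of $y$ in the CDE

$$
\mathrm dx=\mathrm dX,\qquad \mathrm dy_p=\Phi_p(x)\,\mathrm dX^2,\qquad (x,y)_0=0,
$$

whose vector fields belong to $C_b^\infty$. The form $\Phi_p\,\mathrm dx_2$ has exterior derivative $\phi_p\,\mathrm dx_1\wedge\mathrm dx_2$.

**Pilot queries.** For $X\in\mathcal X_K$, define the *disc of an interval* $[t,t']$ to be the closed disc with center $X_t$ and radius $K(t'-t)$. It contains $X([t,t'])$.

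The policy first samples the uniform grid with $n'=\lfloor n/2\rfloor$ intervals. Their discs have radius at most $15K\sigma$, so each meets at most $32K$ of the squares $Q_i$. Let $\ell_i$ be the number of pilot intervals whose disc meets $Q_i$. Then $\sum_i\ell_i\le16Kn$, and $w=\ell/(16K)$ belongs to $\mathcal W$.

**Refinement.** For each $i\in S(w)$, the policy divides each of these $\ell_i$ intervals into $\kappa\ell_i$ equal parts and queries the division points. This uses at most

$$
\kappa\sum_{i\in S(w)}\ell_i^2\le256K^2\kappa\,\delta n=n/2
$$

queries. The policy therefore belongs to $\Pi_n$.

**Certified pixels.** For $i\in S(w)$, consider the pilot partition with the refinement made for $i$. Call a pixel of $Q_i$ *certified* if it is disjoint from the discs of all intervals in this partition. Let $J(X)$ be the set of certified pixels over all $i\in S(w)$.

**Lemma C.3.** *If $X,X'\in\mathcal X_K$ have the same transcript, then $W_p(X)=W_p(X')$ for all $p\in J(X)$. Any $r$ of the sets $J(X)$, $X\in\mathcal X_K$, have a common pixel.*

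*Proof.* Let $p\subseteq Q_i$ be certified. On each interval of the corresponding partition, $X$ and $X'$ have the same endpoints and remain in a common disc disjoint from $p$. The form $\Phi_p\,\mathrm dx_2$ is closed near this disc and hence exact on it. Its two integrals agree, and summing over the intervals proves the first statement.

For $i\in S(w)$, the discs of the unrefined intervals miss $Q_i$. If $\ell_i=0$, all pixels of $Q_i$ are certified. Otherwise, there are $\kappa\ell_i^2$ refined discs, whose common radius $K/(n'\kappa\ell_i)$ lies between $1/(\kappa n^2)$ and $15K\sigma/(\kappa\ell_i)$. A pixel that meets one of them is contained in the concentric disc of twice the radius. The uncertified pixels of $Q_i$ therefore have total area at most

$$
\kappa\ell_i^2\,\pi\left(\frac{30K\sigma}{\kappa\ell_i}\right)^2=\frac{900\pi K^2\sigma^2}\kappa<\frac{\sigma^2}r .
$$

For any $r$ drivers, Lemma C.2 gives an index $i$ selected for all of them. Their uncertified pixels cannot cover $Q_i$, which has area $\sigma^2$. ∎

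### C.4 The readout and completion of the proofs

Let $\mathcal J$ be the finite family of sets $J(X)$, $X\in\mathcal X_K$. For $j\in[r]$, define

$$
g_j(y)=\min_{J_1,\dots,J_j\in\mathcal J}\ \max_{p\in J_1\cap\dots\cap J_j}\min\{|y_p|,1\},\qquad\bar g=\sum_{j=1}^rg_j .
$$

All these intersections are nonempty by Lemma C.3. Thus $\bar g$ is bounded and Lipschitz, with $\bar g(\mathbf 0)=0$ and $\bar g(\mathbf 1)=r$.

Suppose that $y$ and $y'$ agree on some $J\in\mathcal J$. Adding $J$ to a minimizing tuple for $g_j(y)$ shows that $g_{j+1}(y')\le g_j(y)$ for $j<r$. Summing and using $g_1\le1$ gives $\bar g(y')\le1+\bar g(y)$. By symmetry,

$$
|\bar g(y)-\bar g(y')|\le1 . \tag{8}
$$

Let $\tilde g\in C_b^\infty$ be a mollification of $\bar g$ with $\|\tilde g-\bar g\|_\infty\le1/2$. Agreement on $J$ is preserved by a common translation, so $\tilde g$ also satisfies (8).

*Proof of Theorem 5.1.* Set $F(X)=2\tilde g(W(X))$. Lemma C.3 and (8) give $\mathfrak R_n(F;K)\le1$.

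Let $X_t=(t/5,0)$, so that $W(X)=\mathbf 0$. During $[(i-1)/n,i/n]$, let $Y$ travel once counterclockwise around $Q_i$ and then along its bottom edge. This route has length $5\sigma=1/n$, so $Y\in\mathcal X_1$. The drivers $X$ and $Y$ agree on the uniform grid, and Green's theorem gives $W(Y)=\mathbf 1$. Hence

$$
\mathfrak U_n(F;1)\ge\tilde g(\mathbf 1)-\tilde g(\mathbf 0)\ge r-1\ge\tfrac14\log\log n
$$

for all sufficiently large $n$. ∎

*Proof of Corollary 5.2.* The upper bounds follow from Theorem 4.1 with $\eta=\min\{1,K-1\}$. By (6), both $G_K(n,N)$ and $G_K^{\mathrm{chr}}(n,N)$ are at least $N/(K^2n)$. Since $\mathfrak R_N\le\mathfrak R_n$, Theorem 5.1 also gives $G_K(n,N)\ge\frac14\log\log n$ for $n\ge n_0(K)$. For smaller $n$, the iterated logarithm is bounded in terms of $K$ and is absorbed by $N/n\ge1$. ∎

## Appendix D. Proof of the Collapse Without a Speed Margin

Put $\ell=1/(n+1)$. Let $P\in\mathcal X_1$ be the unit-speed staircase with $n+1$ edges of length $\ell$, directed alternately right and up. Its vertices are $P_{i\ell}$ for $0\le i\le n+1$. Distinct vertices are at distance at least $\ell$, with equality only for consecutive vertices.

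Suppose that $X\in\mathcal X_1$ visits every vertex. Each of the $n+1$ passages between successive first visits takes time at least $\ell$, and hence exactly $\ell$. All these passages are therefore straight, have unit speed, and join consecutive vertices. Since $X_0=P_0$, we obtain $X=P$. In particular,

$$
\Delta(X)=\max_i\|X_{i\ell}-P_{i\ell}\|
$$

vanishes on $\mathcal X_1$ only at $P$.

**Lemma D.1.** *For every $\rho>0$, there are $\rho'\in(0,\rho)$ and a smooth planar CDE output $f$ with values in $[0,1]$ such that, on $\mathcal X_1$, $f=0$ where $\Delta\ge\rho$ and $f=1$ where $\Delta\le\rho'$.*

*Proof.* The set $\mathcal X_1$ is compact in the uniform norm. Line integrals of smooth forms are continuous on it, because uniform convergence in $\mathcal X_1$ implies weak-$*$ convergence of the derivatives.

Every $X\ne P$ misses some vertex $v$. Choose a nonnegative $\psi\in C_c^\infty(\mathbb R^2)$ with $\psi(v)>0$ and support disjoint from the image of $X$. The form $\psi\,(\mathrm dx_1+\mathrm dx_2)$ has integral zero along $X$ and positive integral along $P$. By compactness, finitely many such integrals form a vector $W$ with $\|W(X)-W(P)\|\ge c>0$ whenever $\Delta(X)\ge\rho$.

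Let $f(X)=\chi(W(X)-W(P))$, where $\chi$ is smooth, takes values in $[0,1]$, equals one near zero, and is supported in the open ball of radius $c$. As in Appendix C.3, $f$ is a smooth CDE output. It equals one on a neighborhood of $P$. By compactness, this neighborhood contains $\{\Delta\le\rho'\}$ for some $\rho'\in(0,\rho)$. ∎

*Proof of Theorem 5.3.* Choose an integer $r\ge1/\varepsilon$. Starting from $\rho_1=\ell/3$, apply Lemma D.1 repeatedly. This gives $\rho_1>\dots>\rho_{r+1}>0$ and outputs $f_1,\dots,f_r$ such that $f_j=0$ where $\Delta\ge\rho_j$ and $f_j=1$ where $\Delta\le\rho_{j+1}$. Running these CDEs in parallel realizes $F=\frac1r\sum_jf_j$.

The uniform grid with $n+1$ intervals determines $\Delta(X)$, and this value determines all but at most one of the numbers $f_j(X)$. Thus $\mathfrak U_{n+1}(F;1)\le1/(2r)\le\varepsilon$.

Now run any $\pi\in\Pi_n$ on $P$. It makes at most $n-1$ queries, so one of the $n$ disjoint windows $(i\ell-\ell/2,\ i\ell+\ell/2)$, $i\in[n]$, contains none. Replace $P$ on that window by its constant-speed chord. The resulting driver $X\in\mathcal X_1$ has the same transcript as $P$, and $\Delta(X)=\ell/(2\sqrt2)>\rho_1$. Hence $F(X)=0$, whereas $F(P)=1$. Since $0\le F\le1$, it follows that $\mathfrak R_n(F;1)=1/2$. ∎
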